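# The prior predictive process of deep convolutional ReLU networks: convolution halts the collapse with depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Noci et al. (2021) characterized the prior of a fully connected ReLU network at a single input. They left open the extensions to several inputs and to convolutional networks. We determine the joint prior of a standard convolutional ReLU network with $m$ channels and depth $L\sim\gamma m$. At one input the limit is their normal log-normal mixture, whatever the size of the image. The joint law is qualitatively different from the fully connected one. When the image size grows slowly with $m$, the angles between the representations of different images all equal $3\pi Y_\gamma/m$ to leading order, for one explicit exponential functional $Y_\gamma$ of Brownian motion. In a fully connected network these angles decay exponentially in $\gamma$. Here $Y_\gamma$ converges to a Gamma law with mean one, so the collapse stops. For an image and its even translates, we prove that the angle remains of order $1/m$ up to depth $\exp(m^{1/6})$.

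## 1 Introduction

A wide network with Gaussian weights is close to a Gaussian process as long as it is not too deep. Noci et al. (2021) described what replaces the Gaussian in a fully connected ReLU network. When the ratio of depth to width tends to $\gamma$, the moments of the output converge to those of a normal log-normal mixture. They asked for a stochastic process built on this mixture, and expected similar results for convolutional architectures.

Their method does not carry over. In a fully connected network, the norm of a hidden layer is a product of independent factors. In a convolutional network, the same weights act at every pixel, and each factor depends on the correlations between all pairs of pixels.

We answer both questions for convolutional networks. The expected similarity holds for one input and fails for two. A fully connected ReLU network maps all inputs towards one direction, and finite width accelerates this collapse. In a convolutional network, finite width pushes representations apart. The two forces balance at angles of order $1/m$.

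**Contributions.**

- We prove the normal log-normal limit for convolutional networks, uniformly in the input and the image size (Theorem 4.1).
- We give the joint limit of norms and angles for any fixed number of inputs in closed form (Theorem 4.2). The ReLU is not rescaled with the width, and the limit starts from the input layer.
- We show that the collapse stops. The rescaled angle has a Gamma law as $\gamma\to\infty$ (Corollary 5.1), and translates stay separated up to stretched exponential depth (Theorem 5.2).
- We show that the heavy tails come from weight sharing (Proposition 5.3).

Section 3 fixes notation, and Section 4 states the limit theorems and the key lemma. Sections 5 and 6 draw consequences. The proofs are in the Appendix.

## 2 Related Work

Novak et al. (2019) and Garriga-Alonso et al. (2019) derived the Gaussian process limit of convolutional networks at fixed depth. Xiao et al. (2018) studied the depth dynamics of the limiting kernel through its Fourier modes. Bassetti et al. (2026) prove large deviation principles for wide convolutional networks. These works do not let depth grow in proportion to the number of channels.

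That regime is better understood for fully connected networks. The single-input law is treated by Hanin and Nica (2020), Noci et al. (2021) and Zavatone-Veth and Pehlevan (2021). Kogler et al. (2026) treat fixed width and leaky ReLUs. For several inputs, Li et al. (2022) obtain a covariance SDE when the activation approaches the identity as the width grows.

The closest works to Theorem 4.2 are Jakub and Nica (2024) and Li and Nica (2024), which study two inputs in an ordinary fully connected ReLU network. The first finds exponential decay of the angle. The second derives an SDE, singular at time zero, for the rescaled correlation. Lemma 4.3 extends this kind of one-layer expansion to convolutions, where the finite-width drift changes sign.

Two classical ideas also enter. Products of complex Gaussian matrices grow faster than products of real ones with the same variance (Newman, 1986; Forrester, 2013), which is the intuition behind Theorem 5.2. Proposition 5.3 uses the second moment method for directed polymers (Comets, 2017).

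## 3 Background

### 3.1 Convolutional network

Pixels form the torus $\mathbb T=(\mathbb Z/N\mathbb Z)^D$, which has $M=N^D$ points. For vector-valued fields on $\mathbb T$, put
$$\langle k,k'\rangle=\operatorname{avg}_x k(x)\cdot k'(x),\qquad \|k\|^2=\langle k,k\rangle,\qquad (T_zk)(x)=k(x+z).$$
The filter is a fixed, finitely supported probability $p$ on $\mathbb Z^D$ that charges $0$ and the $D$ standard basis vectors. The uniform $3\times3$ filter is an example. Write $P=\sum_ap(a)T_a$. The assumption on $p$ gives
$$|\hat p(\omega)|\le e^{-c|\omega|^2},\qquad \omega\in[-\pi,\pi]^D.\tag{1}$$

An image $u$ is a nonzero field with any number of channels. Starting from $h^0_u=u$, define the patches $H^l_u$ and feature maps $h^l_u$ by
$$H^l_u(x)=\big(\sqrt{p(a)}\,h^l_u(x+a)\big)_a,\qquad h^{l+1}_u(x)=\Phi_{l+1}(H^l_u(x)),\qquad \Phi_l(b)=\sqrt{2/m}\;\varphi(W^lb).$$
Here $\varphi$ is the ReLU, and the independent matrices $W^l$ have $m$ rows and i.i.d. $\mathcal N(0,1)$ entries. This is the He prior with circular padding. As in Noci et al. (2021), there are no biases. The output is
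$$f(u)=M^{-1/2}\sum_xw(x)\cdot h^L_u(x),$$
where $w$ is standard Gaussian.

The map $u\mapsto h^l_u$ is positively homogeneous and commutes with shifts. Moreover,
$$H^l_u(x)\cdot H^l_v(x)=P(h^l_u\cdot h^l_v)(x),\qquad\text{so}\qquad\langle H^l_u,H^l_v\rangle=\langle h^l_u,h^l_v\rangle.\tag{2}$$

We write $\mathbb E_l$ and $\operatorname{Var}_l$ for moments given the first $l$ layers. Constants $c,C$ depend only on $p$ and, where they occur, on $\gamma$ and the number $n$ of inputs. The notation $o(\cdot)$ refers to $m\to\infty$ and is uniform in everything else.

### 3.2 Prior predictive distribution and infinite width

Given the hidden layers, $f$ is a centered Gaussian process with covariance $\langle h^L_u,h^L_v\rangle$. The prior is therefore determined by the norms $\|h^L_u\|$ and the angles $\theta_L(u,v)=\angle(h^L_u,h^L_v)$.

For vectors $a,b$ at angle $\theta$, the formula of Cho and Saul (2009) reads
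$$\mathbb E\,\Phi(a)\cdot\Phi(b)=a\cdot b+|a||b|\psi(\theta),\qquad\psi(\theta)=\frac{\sin\theta-\theta\cos\theta}{\pi}=\frac{\theta^3}{3\pi}+O(\theta^5).\tag{3}$$
On $[0,\pi]$ we have $c\theta^3\le\psi(\theta)\le C\theta^3$. In a fully connected network of infinite width, iterating (3) gives $\theta_L\sim3\pi/L$ (Hayou et al., 2019).

### 3.3 An exponential functional of Brownian motion

Let $B,B'$ be independent standard Brownian motions, and set
$$Q_t=\exp\Big(2B_t+B'_t-\frac52t\Big),\qquad Y_t=\Big(\int_0^te^{B_t-B_s-(t-s)}\,ds\Big)^{-1}.\tag{4}$$
The process $Y$ starts from $+\infty$ and solves $d\log Y_t=(1-Y_t)\,dt-dB_t$.

We use the identity of Dufresne (1990). For $\mu>0$, the integral $\int_0^\infty e^{2(B_s-\mu s)}ds$ has the law of $1/(2\Gamma_\mu)$, where $\Gamma_\mu$ is a Gamma variable with shape $\mu$ and scale one.

## 4 Predictive Priors for Convolutional Networks

**One input.** The first result allows images of any size, including sizes much larger than $m$ and $L$.

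**Theorem 4.1.** *Let $m\to\infty$ and $L/m\to\gamma\in[0,\infty)$. Let $N$ and the image $u$ depend on $m$ arbitrarily. Then $\|h^L_u\|^2/\|u\|^2\to Q_\gamma$ in distribution. Consequently,*
$$f(u)/\|u\|\xrightarrow{d}GZ,$$
*where $G\sim\mathcal N(0,1)$ and $Z\sim\mathcal{LN}(-\frac54\gamma,\frac54\gamma)$ are independent.*

**Several inputs.** The following is our main result.

**Theorem 4.2.** *Let $m\to\infty$, $L/m\to\gamma\in(0,\infty)$, and $N\to\infty$ with $N\le m^{1/20}$. Fix $n$. Let $u_1,\dots,u_n$ be images, depending on $m$, such that any two of the $nM$ images $T_zu_i$ make an angle of at least $m^{-1/2}$. Then, jointly for all $i$ and all $j\ne i$,*
$$\frac{\|h^L_{u_i}\|^2}{\|u_i\|^2}\xrightarrow{d}Q_\gamma,\qquad\frac m{3\pi}\,\theta_L(u_i,u_j)\xrightarrow{d}Y_\gamma.$$

The same pair $(Q_\gamma,Y_\gamma)$ serves for all inputs. The normalized representations thus form a regular simplex of random size. The limit does not depend on the images, the filter or $D$.

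Conditional Gaussianity turns this into a statement about outputs. Put $\hat f_i=f(u_i)/\|h^L_{u_i}\|$, and let $G,G_1,\dots,G_n$ be standard normal variables, independent of each other and of $B,B'$. Jointly,
$$\frac{f(u_i)}{\|u_i\|}\xrightarrow{d}\sqrt{Q_\gamma}\,G,\qquad m(\hat f_i-\hat f_j)\xrightarrow{d}\frac{3\pi}{\sqrt2}\,Y_\gamma\,(G_i-G_j).$$

**The one-layer step.** For a pair of images, define
$$k_l=\frac{h^l_u}{\|h^l_u\|}-\frac{h^l_v}{\|h^l_v\|},\qquad y_l=\frac m{3\pi}\|k_l\|=\frac{2m}{3\pi}\sin\frac{\theta_l}2.$$
Let $\nu_l(\omega)$ be the fraction of $\|k_l\|^2$ carried by the spatial frequency $\omega$, and put $\kappa_l=\sum_\omega\nu_l(\omega)^2$.

**Lemma 4.3.** *Let $1\le N\le m^{1/20}$, let $\mathcal O$ be the set of all shifts of $n$ images, and put $\ell=2\lceil2m^{1/5}\rceil$. There are decreasing events $\mathcal G_l$ and i.i.d. centered variables $\beta_l$ of variance $1/m$, both determined by the first $l$ layers, with the following properties.*

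*The variable $\beta_{l+1}$ is independent of the first $l$ layers, and $\mathbb P(\mathcal G_l^c)\le le^{-cm^{1/5}}$ for large $m$.*

*Let $l\ge\ell$ and $u,v\in\mathcal O$ with $\theta_0(u,v)>0$. Put $X=\log(y_{l+1}/y_l)$ on $\mathcal G_{l+1}$, and $X=0$ otherwise. Then on $\mathcal G_l$, for $|s|\le1$,*
$$\mathbb E_l\,e^{sX}=1+\frac1m\Big[s\big(1-\kappa_l-\nu_l(0)-y_l\big)+\frac{s^2}2(1+\kappa_l)+o(1+y_l)\Big],\tag{5}$$
$$\operatorname{Var}_l\big(e^{-X}-\beta_{l+1}\big)=\frac{\kappa_l+o(1)}m.\tag{6}$$

The term $-y_l$ in (5) is the infinite-width contraction, and $1-\kappa_l-\nu_l(0)$ is the effect of finite width. A fully connected network has only the zero frequency, so this effect equals $-1$. When the difference is spread over many frequencies it is close to $+1$, and by (6) every pair feels the same noise. The proof of Theorem 4.2 closes a loop: equal angles force a flat spectrum, and a flat spectrum keeps the angles equal.

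## 5 Analytic Insights into the Prior Predictive Process

### 5.1 Infinite depth: a Gamma law

**Corollary 5.1.** *As $\gamma\to\infty$, the law of $Y_\gamma$ decreases stochastically to the law with density $4ye^{-2y}$ on $(0,\infty)$.*

*Proof.* By time reversal, $1/Y_\gamma$ has the law of $\int_0^\gamma e^{B_s-s}ds$, which increases with $\gamma$. Substitute $s=4t$ and apply Dufresne's identity with $\mu=2$. The limit has the law of $2/\Gamma_2$. ∎

In this iterated limit, $m\theta_L$ has a nondegenerate law with mean $3\pi$.

### 5.2 No collapse at much larger depth

The next theorem is uniform in depth and also covers images of fixed size. Note that when $N$ is odd, every shift is of the form $2z$.

**Theorem 5.2.** *Let $m$ be large and $L\le\exp(m^{1/6})$.*

*(a) Let $3\le N\le m^{1/20}$ and $v=T_{2z}u$, with $\theta_0=\theta_0(u,v)>0$. If $L\ge m(1+10\log^+(1/\theta_0))$, then for every $\varepsilon\in(0,1)$,*
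$$\mathbb P\big(\varepsilon\le m\,\theta_L(u,v)\le1/\varepsilon\big)\ge1-C\sqrt\varepsilon-\exp(-m^{1/6}).$$

*(b) Let $N=1$, the fully connected case. For any two inputs there is an event $\mathcal G$ of probability at least $1-\exp(-m^{1/6})$ such that $\mathbb E[\theta_L^{1/2};\mathcal G]\le Ce^{-L/(5m)}$.*

Part (b) is the known degeneracy, included for comparison. In part (a), $\theta_0$ may be far smaller than $1/m$. The network then amplifies the difference until it reaches that scale.

### 5.3 Heavy tails come from weight sharing

A locally connected network uses an independent matrix $W^l(x)$ at each pixel. With the readout above, it has the same Gaussian process limit at fixed depth as the convolutional network (Novak et al., 2019). At proportional depth the two priors separate.

**Proposition 5.3.** *For the locally connected network, $f(u)/\|u\|\to\mathcal N(0,1)$ in distribution whenever $L/M+\sum_{l\le L}l^{-D/2}=o(m)$.*

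The condition holds if $L=O(m)$ and $N\to\infty$. For $D=2$, it holds whenever $L=o(mM)$ and $\log L=o(m)$.

## 6 Prior Design

**Tails.** The limit in Theorem 4.1 has kurtosis $3e^{5\gamma}$. The relevant width is the number of channels. Enlarging the image or choosing a larger fixed filter does not make the prior more Gaussian.

**Separation.** At infinite width, $3\pi/\theta_L$ is asymptotic to the depth, so it can be read as an effective depth. In Theorem 4.2 it is approximated in law by $m/Y_\gamma$, whose mean is $2m(1-e^{-\gamma/2})$. This mean saturates at twice the number of channels.

By homogeneity, rescaling the layer variances changes the output scale and leaves all angles unchanged. The scale can thus be chosen separately, as in the generalized He priors of Noci et al. (2021).

## 7 Discussion

Deep convolutional and fully connected ReLU priors have the same one-point limit and different joint laws. The difference is a finite-width effect that the Gaussian process kernel does not detect.

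We assumed circular padding and no biases. The condition $N\le m^{1/20}$ lets the filter mix the image quickly, and we have not optimized the exponent. The Gamma law is proved as an iterated limit, first in $m$ and then in $\gamma$. At stretched exponential depth, our lower bound covers only an image and its even translates. Whether the Gamma law holds for all pairs throughout that range remains open.

# Appendix

## A Proof of Theorem 4.1

We drop the index $u$. Given a nonzero layer, the next one vanishes with probability at most $2^{-m}$. If it does, replace it by a fixed nonzero field. This changes the law by at most $L2^{-m}$ in total variation.

Let $g_l$ be the probability on $\mathbb T$ proportional to $|h^l(x)|^2$. By (2), the corresponding probability for $H^l$ is $\pi_l=Pg_l$. For a field $k$, scaled so that $\sum_x|k(x)|^2=1$, define
$$A(k)=\sum_x|k(x)|\,k(x),\qquad I(k)=1-|A(k)|^2=\sum_{x,x'}|k(x)|^2|k(x')|^2\big(1-\cos\angle(k(x),k(x'))\big).$$
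We show that $I(H^l)$ is small for most $l$.

**Step 1: the energy profile becomes smooth.** Scale $h^l$ as above. Given the past, $|h^{l+1}(x)|^2$ has mean $\pi_l(x)$ and variance $5\pi_l(x)^2/m$. Normalizing at most doubles an $\ell^1$ error, so
$$\mathbb E_l\|g_{l+1}-\pi_l\|_1\le Cm^{-1/2}.\tag{7}$$
Take $j=\lceil m^{1/3}\rceil$. Since $P$ contracts $\ell^1$, we get $\mathbb E\|g_l-P^jg_{l-j}\|_1=o(1)$ for $l\ge j$. By the local limit theorem on $\mathbb Z^D$, $\|p^{*j}-p^{*j}(\cdot+a)\|_1\to0$ for each $a$. Hence
$$\epsilon_l=\sum_ap(a)\|T_ag_l-\pi_l\|_1$$
satisfies $\mathbb E\epsilon_l=o(1)$, uniformly in $l\ge j$, $N$ and $u$. For all $l$ we have $\epsilon_l\le2$.

**Step 2: forming patches barely increases $I$.** Block $a$ of $A(H^l)$ is $\sqrt{p(a)}\sum_x\sqrt{\pi_l(x)}\,h^l(x+a)$. By Cauchy–Schwarz, it differs from $\sqrt{p(a)}A(h^l)$ by at most
$$\sqrt{p(a)}\,\big\|\sqrt{\pi_l}-\sqrt{T_ag_l}\big\|_2\le\sqrt{p(a)}\,\|\pi_l-T_ag_l\|_1^{1/2}.$$
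Thus $|A(H^l)|\ge|A(h^l)|-\sqrt{\epsilon_l}$, and $I(H^l)\le I(h^l)+2\sqrt{\epsilon_l}$.

**Step 3: the ReLU decreases $I$.** Take unit vectors $a,b$ at angle $\theta$. The quantities $|\Phi(a)|^2$, $|\Phi(b)|^2$ and $\Phi(a)\cdot\Phi(b)$ have variance $O(1/m)$. So the new cosine is within $Cm^{-1/2}$ of $\cos\theta+\psi(\theta)$ in $L^1$, where an undefined cosine is set to $0$. Using (7), the bound $\psi(\theta)\ge c(1-\cos\theta)^{3/2}$ and Jensen's inequality,
$$\mathbb E_lI(h^{l+1})\le I(H^l)-cI(H^l)^{3/2}+Cm^{-1/2}.$$
Insert Step 2 and telescope. This gives $\sum_{l<L}\mathbb EI(H^l)^{3/2}=o(m)$. By Hölder's inequality, $\sum_{l<L}\mathbb EI(H^l)=o(m)$.

**Step 4: the norm.** Let $\Delta_l=\|h^{l+1}\|^2/\|h^l\|^2-1$, computed before any replacement. Given the past, it is the average of $m$ independent copies of
$$\sum_x\pi_l(x)\big(2\varphi(G_x)^2-1\big),$$
where the $G_x$ are standard normal with correlations $\cos\angle(H^l(x),H^l(x'))$. Hence $\mathbb E_l\Delta_l=0$ and $\mathbb E_l\Delta_l^4\le C/m^2$. Also
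$$0\le5-m\,\mathbb E_l\Delta_l^2=2\sum_{x,x'}\pi_l(x)\pi_l(x')\,\mathbb E_l\big(\varphi(G_x)^2-\varphi(G_{x'})^2\big)^2\le CI(H^l).$$
Therefore $\sum_l\mathbb E_l\Delta_l^2\to5\gamma$ in probability. The martingale central limit theorem gives $\sum_l\Delta_l\to\mathcal N(0,5\gamma)$. The fourth moment bound gives $\sum_l\Delta_l^2\to5\gamma$ and $\max_l|\Delta_l|\to0$ in probability. So $\sum_l\log(1+\Delta_l)\to\mathcal N(-\frac52\gamma,5\gamma)$, which is the law of $\log Q_\gamma$. ∎

## B Proof of Lemma 4.3

### B.1 The good events

Put $\eta=m^{-2/5}$. Call layer $i$ *good* if
$$\big(\Phi_i(a)-\Phi_i(b)\big)\cdot\big(\Phi_i(a')-\Phi_i(b')\big)\tag{8}$$
is within $\eta|a-b||a'-b'|$ of its mean over $W^i$, whenever $a,b,a',b'$ are nonnegative multiples of patches $H^{i-1}_u(x)$ with $u\in\mathcal O$. Let $\mathcal G_l$ be the event that layers $1,\dots,l$ are good.

The quantity (8) is an average over the rows $g$ of $W^i$. Each term is bounded by $2|g\cdot(a-b)||g\cdot(a'-b')|$, so it is subexponential. By equivariance there are at most $nM$ patches. Bernstein's inequality and a union bound give accuracy $\eta/9$ for all choices among the normalized patches and $0$, with conditional failure probability at most $e^{-cm^{1/5}}$.

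For unit vectors $a,b$ and $s,t\ge0$,
$$\Phi(sa)-\Phi(tb)=(s-t)\Phi(a)+t\big(\Phi(a)-\Phi(b)\big),\qquad|s-t|+t|a-b|\le3|sa-tb|.$$
Bilinearity extends the estimate to all multiples, with accuracy $\eta$. This proves the bound on $\mathbb P(\mathcal G_l^c)$. On $\mathcal G_l$ we may rescale the images by any positive factors, even factors that depend on the weights.

Suppose that the nonzero vectors among $a,b,a',b'$ are within angle $\vartheta$ of a unit vector $e$. With probability at least $1-C\vartheta$, their products with $g$ all have the sign of $g\cdot e$. The row's term in (8) is then $2\cdot\mathbf 1_{g\cdot e>0}\,(g\cdot(a-b))(g\cdot(a'-b'))$. By the symmetry $g\mapsto-g$, this expression has mean $(a-b)\cdot(a'-b')$. Hölder's inequality bounds the contribution of the remaining event. So in a good layer, (8) equals
$$(a-b)\cdot(a'-b')+O(\eta+\vartheta^{3/4})\,|a-b||a'-b'|.\tag{9}$$

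### B.2 Local geometry matches global geometry

**Lemma B.1.** *Let $l\ge\ell$, work on $\mathcal G_l$, and scale the images so that $\|h^l_u\|=1$. Write $h=h^l$ and $H=H^l$.*

*(a) Any two patches of layer $l$ make an angle of at most $Cm^{-1/5}$.*

*(b) For all $u,v,u',v'\in\mathcal O\cup\{0\}$ and all $x$,*
$$(H_u-H_v)(x)\cdot(H_{u'}-H_{v'})(x)=\langle h_u-h_v,h_{u'}-h_{v'}\rangle+o(1)\,\|h_u-h_v\|\,\|h_{u'}-h_{v'}\|.$$

*(c) For all $u,v\in\mathcal O$, $\theta_\ell(u,v)\ge cm^{-1/5}\theta_0(u,v)$.*

*Proof.* Put $\tau=\lceil m^{0.11}\rceil$. By (1) and $N^2\le m^{0.1}$, every entry of $P^j$ is $(1+O(1/m))/M$ for $j\ge\tau$.

(a) We prove this for every $l\ge\ell/2$. For this part, normalize the images at layer $l-\ell/2$. Each layer applies $P$ to the field $|h_u(x)|^2$ and then multiplies it pointwise by $1+O(\eta)$. After $\tau$ layers, and up to layer $l$, all pixels and patches therefore have norm $1+O(m^{-1/5})$.

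Two such patches at squared distance $d$ make an angle $\theta$ with $d\le2\theta^2+Cm^{-2/5}$. By (3), their new squared distance is at most $(1+\eta)d-c\theta^3$. This is at most
$$\max\{d-c'd^{3/2},\;C'm^{-2/5}\}.$$
Take $c'$ small enough that this bound is nondecreasing in $d$ on $[0,5]$. By (2), forming patches does not increase $\max_{u,v,x}|h_u(x)-h_v(x)|^2$. At least $m^{1/5}$ layers remain, so this maximum falls to $Cm^{-2/5}$. Since $\mathcal O$ is closed under shifts, the bound also covers patches at different pixels.

(b) Return to the normalization at layer $l$. Let $K_i(x)$ be the left side of (b) at layer $i$, and let $d_i(x),d'_i(x)$ be the squared norms of its two factors. For $l-\tau\le i<l$, part (a), (2) and (9) give
$$K_{i+1}=P(K_i+E_i),\qquad|E_i|\le\epsilon\sqrt{d_id'_i},\qquad\epsilon=Cm^{-3/20}.$$
Note that $\tau\epsilon=o(1)$. The case $(u',v')=(u,v)$ shows that, pointwise and for $l-\tau\le i\le l$,
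$$P^{l-i}d_i=(1+o(1))P^\tau d_{l-\tau}=(1+o(1))\operatorname{avg}d_{l-\tau}.$$
Taking $i=l$ and averaging identifies the right side with $(1+o(1))\|h_u-h_v\|^2$. The same holds for $d'$.

Put $S=\|h_u-h_v\|\|h_{u'}-h_{v'}\|$. Cauchy–Schwarz gives $|P^{l-i}E_i|\le2\epsilon S$ and $\operatorname{avg}|K_{l-\tau}|\le2S$. Thus
$$K_l=P^\tau K_{l-\tau}+\sum_iP^{l-i}E_i$$
is constant in $x$ up to $o(S)$. Its average is given by (2).

(c) Normalize at layer $\ell$. The input norms are then $1+o(1)$. Put
$$d(x)=|h_u(x)-h_v(x)|^2,\qquad\rho(x)=|h_u(x)|^2+|h_v(x)|^2,\qquad J=\operatorname{avg}\min(d,\eta\rho).$$
By concavity, forming patches does not decrease $J$.

Now take patches $a,b$ at angle $\theta$, with values $d,\rho$. We have $|a||b|\theta^2\le Cd$ and $\theta\le C\sqrt{d/\rho}$. The identity $t=\varphi(t)-\varphi(-t)$ gives $\mathbb E|\Phi(a)-\Phi(b)|^2\ge d/2$. Together with (3), these show that a good layer produces
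$$d^{\rm new}\ge d\max\Big\{\frac13,\;1-\eta-C\sqrt{d/\rho}\Big\},\qquad\rho^{\rm new}\ge(1-\eta)\rho.$$
These bounds are immediate if one patch is zero.

Treat the cases $d\ge3\eta\rho$ and $d<3\eta\rho$ separately. In both, $\min(d,\eta\rho)$ is multiplied by at least $1-C\sqrt\eta$. Since $\ell\sqrt\eta\le C$ and $d\le2\rho$,
$$\theta_\ell^2\ge J_\ell\ge cJ_0\ge c\eta\|u-v\|^2\ge c\eta\,\theta_0^2.\qquad∎$$

### B.3 The expansion

Let $e$ be the direction of one fixed patch of layer $l$, or a fixed unit vector if that patch vanishes. Let $\zeta_j=g_j\cdot e$, where the $g_j$ are the rows of $W^{l+1}$. Define
$$\beta_{l+1}=\frac1m\sum_j\mathbf 1_{\zeta_j>0}(\zeta_j^2-1),\qquad\beta'_{l+1}=\frac1m\sum_j\operatorname{sign}\zeta_j.$$
The pair is independent of the first $l$ layers, and its law does not depend on $l$. Its components are centered and uncorrelated, with variance $1/m$ and fourth moment $O(m^{-2})$.

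Work on $\mathcal G_l$, normalize at layer $l$, and put $d=\|k_l\|^2$. Lemma B.1 gives $d=o(1)$. It also gives $d>0$ for $l=\ell$, and positivity propagates by (10) below.

For one row $g$, write $Z_u(x)=g\cdot H_u(x)$ and
$$\alpha=2\operatorname{avg}\varphi(Z_u)^2,\quad\alpha'=2\operatorname{avg}\varphi(Z_v)^2,\quad\delta=\frac2d\operatorname{avg}\big(\varphi(Z_u)-\varphi(Z_v)\big)^2,\quad q=\frac{\alpha-\alpha'}{\sqrt d}.$$
Each moment of these variables is uniformly bounded. Let bars denote averages over the $m$ rows. On $\mathcal G_{l+1}$, the four averages are within $2\eta$ of their means, and we have the exact identity
$$X=\frac12\log\Big(\bar\delta-\frac{\bar q^2}{(\sqrt{\bar\alpha}+\sqrt{\bar\alpha'})^2}\Big)-\frac14\log(\bar\alpha\bar\alpha').\tag{10}$$

**Means.** We have $\mathbb E_l\alpha=\mathbb E_l\alpha'=1$ and $\mathbb E_lq=0$. By Lemma B.1(b), uniformly in $x$,
$$|H_u(x)|=1+o(1),\qquad|(H_u-H_v)(x)|^2=(1+o(1))d,\qquad(H_u-H_v)(x)\cdot H_u(x)=o(\sqrt d).\tag{11}$$
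So the angle between $H_u(x)$ and $H_v(x)$ is $(1+o(1))\sqrt d$. By (3),
$$\mathbb E_l\delta=1-(2+o(1))\,y_l/m.$$
In particular, $X=o(1)$ uniformly.

**Variances.** By Lemma B.1, every patch is $e+o(1)$. Put $\zeta=g\cdot e$, and let $\Lambda(x)$ be the component of $(Z_u(x)-Z_v(x))/\sqrt d$ independent of $\zeta$. By (11), the discarded component is $o(1)\zeta$.

Apply Lemma B.1(b) with $u',v'$ the shifts of $u,v$ by $x'-x$. This gives
$$\mathbb E_l\Lambda(x)\Lambda(x')=r(x'-x)+o(1),\qquad r(z)=\langle k_l,T_zk_l\rangle/d.$$
By Parseval's identity, $\operatorname{avg}r=\nu_l(0)$ and $\operatorname{avg}r^2=\kappa_l$. Hence $\operatorname{avg}\Lambda$ has variance $\nu_l(0)+o(1)$, while $\operatorname{avg}\Lambda^2$ has mean $1+o(1)$ and variance $2\kappa_l+o(1)$.

For each $x$, the variables $Z_u(x)$, $Z_v(x)$ and $\zeta$ have the same sign with probability $1-o(1)$. So in $L^4$, uniformly in $x$,
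$$\varphi(Z_u(x))=\varphi(\zeta)+o(1),\qquad\frac{\varphi(Z_u(x))-\varphi(Z_v(x))}{\sqrt d}=\mathbf 1_{\zeta>0}\Lambda(x)+o(1).$$
Average over $x$. Up to errors that are $o(1)$ in $L^2$,
$$\alpha\approx\alpha'\approx2\varphi(\zeta)^2,\qquad\delta\approx2\cdot\mathbf 1_{\zeta>0}\operatorname{avg}\Lambda^2,\qquad q\approx4\varphi(\zeta)\operatorname{avg}\Lambda.\tag{12}$$
The variances of $\alpha,\alpha',\delta,q$ are therefore $5$, $5$, $1+4\kappa_l$ and $8\nu_l(0)$, up to $o(1)$.

**Taylor expansion.** Expand (10) to second order about the means. The centered averages have third absolute moments $O(m^{-3/2})$ and fourth moments $O(m^{-2})$. The conditional probability of $\mathcal G_{l+1}^c$ is at most $e^{-cm^{1/5}}$, so that event contributes negligibly. At the point $(\bar\alpha,\bar\alpha',\bar\delta,\bar q)=(1,1,1,0)$, the quadratic part of (10) is
$$\frac{(\bar\alpha-1)^2+(\bar\alpha'-1)^2}8-\frac{(\bar\delta-1)^2}4-\frac{\bar q^2}8.$$
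The means are within $o(1)$ of this point. Hence
$$m\,\mathbb E_lX=-y_l+\frac54-\frac{1+4\kappa_l}4-\nu_l(0)+o(1+y_l).$$

By (12), one row's contribution to the linear part is, up to $o(1)$ in $L^2$,
$$\mathbf 1_{\zeta>0}(\operatorname{avg}\Lambda^2-1)-\mathbf 1_{\zeta>0}(\zeta^2-1).$$
The two terms are uncorrelated, with variances $\kappa_l+o(1)$ and $1$. Thus
$$m\operatorname{Var}_lX=1+\kappa_l+o(1),\qquad m\operatorname{Var}_l(X+\beta_{l+1})=\kappa_l+o(1).$$

Since $X=o(1)$ and $y_l=o(m)$, expanding $e^{sX}$ to second order gives (5). The function $e^{-t}-1+t$ is $o(1)$-Lipschitz on the range of $X$, which gives (6). ∎

We record one more consequence of (12). On $\mathcal G_l$,
$$\|h^{l+1}_u\|^2/\|h^l_u\|^2=1+2\beta_{l+1}+\beta'_{l+1}+R_l,\qquad\mathbb E_lR_l=0,\quad\mathbb E_lR_l^2=o(1/m).\tag{13}$$

## C Proof of Theorem 4.2

For distinct $u,v\in\mathcal O$, put $V_l(u,v)=1/y_l$. We compare all these variables with the single process
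$$U_\ell=0,\qquad U_{l+1}=U_l\Big(1+\beta_{l+1}-\frac1{2m}\Big)+\frac1m,$$
which satisfies $\mathbb EU_l^2\le C$ for $l\le L$. Define
$$e_l(u,v)=V_l(u,v)-U_l,\qquad F_l=\max_{u\ne v}\mathbb E[e_l(u,v)^2;\mathcal G_l].$$
By Lemma B.1(c) and the separation of the inputs, $V_\ell\le Cm^{-3/10}$ on $\mathcal G_\ell$. So $F_\ell=o(1)$.

**Step 1: a flat spectrum keeps the angles equal.** Fix a pair and work on $\mathcal G_l$. Take $s=-1$ in (5), and use $\kappa_l\le\sqrt{\kappa_l}$ and $\nu_l(0)\le\sqrt{\kappa_l}$. This gives
$$\mathbb E_l[V_le^{-X}]=V_l\Big(1-\frac1{2m}\Big)+\frac1m+O\Big(\frac{\Xi}m\Big),\qquad\Xi^2=V_l^2\kappa_l+o(1)(1+V_l^2).$$
The variable $\tilde e=V_le^{-X}-U_{l+1}$ equals $e_{l+1}$ on $\mathcal G_{l+1}$. Its conditional mean has absolute value at most $|e_l|+C\Xi/m$. Up to terms determined by the past, it equals $V_l(e^{-X}-\beta_{l+1})+e_l\beta_{l+1}$. By (6), its conditional variance is at most $C(e_l^2+\Xi^2)/m$. Therefore
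$$\mathbb E_l[e_{l+1}^2;\mathcal G_{l+1}]\le\Big(1+\frac Cm\Big)e_l^2+\frac Cm\,\Xi^2.\tag{14}$$

**Step 2: equal angles force a flat spectrum.** Let $d(\cdot,\cdot)$ be the squared distance between normalized feature maps at layer $l$. By polarization and equivariance,
$$r(z)=\frac{d(u,T_zv)+d(v,T_zu)-d(u,T_zu)-d(v,T_zv)}{2d(u,v)}.$$
For all but at most three values of $z$, each of the five pairs in this formula consists of distinct images. For such $z$, let $e^*(z)$ be the largest value of $|e_l|$ among the five pairs. We claim that
$$V_l(u,v)\,|r(z)|\le Ce^*(z).$$

If $e^*(z)<U_l/2$, then $V_l(u,v)\le2U_l$. Since $d$ is proportional to $V_l^{-2}$, each of the four distances in the numerator is $d(u,v)(1+O(e^*(z)/U_l))$. The leading terms cancel, which proves the claim in this case.

If $e^*(z)\ge U_l/2$, use $|r(z)|\le1$ and $V_l(u,v)\le U_l+e^*(z)\le3e^*(z)$.

Now $\kappa_l=\operatorname{avg}r^2$ and $\mathbb E[e^*(z)^2;\mathcal G_l]\le5F_l$. Hence
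$$\mathbb E[V_l^2\kappa_l;\mathcal G_l]\le CF_l+\frac3M\,\mathbb E[V_l^2;\mathcal G_l].$$
We have $\mathbb E[V_l^2;\mathcal G_l]\le2F_l+C$ and $M\to\infty$. So (14) yields
$$F_{l+1}\le(1+C/m)F_l+o(1/m).$$
Iterating over $O(m)$ layers gives $F_L=o(1)$. Since $\mathbb P(\mathcal G_L)\to1$, we conclude that $V_L(u_i,u_j)-U_L\to0$ in probability.

**Step 3: the limit.** By Donsker's theorem for triangular arrays, the partial sums of $(\beta_l,\beta'_l)$ up to $l=\lfloor mt\rfloor$ converge to $(B_t,B'_t)$. The corresponding sums of $\beta_l^2$ converge to $t$ uniformly on bounded intervals, and $\max_{l\le L}|\beta_l|\to0$, both in probability. The partial sums of $\log(1+\beta_l-\frac1{2m})$ thus converge to $B_t-t$. As $\ell=o(m)$,
$$U_L=\frac1m\sum_{j=\ell+1}^L\ \prod_{l=j+1}^L\Big(1+\beta_l-\frac1{2m}\Big)\xrightarrow{d}\int_0^\gamma e^{B_\gamma-B_s-(\gamma-s)}\,ds=\frac1{Y_\gamma}.$$
The limit is positive, so $m\theta_L/(3\pi)$ converges to $Y_\gamma$.

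For the norms, the first $\ell$ layers change $\log\|h^l_u\|^2$ by $O(\ell\eta)=o(1)$ on $\mathcal G_\ell$. For later layers use (13). The martingale $\sum_lR_l\mathbf 1_{\mathcal G_l}$ and its quadratic variation tend to zero in probability. Expanding the logarithm gives
$$\log\frac{\|h^L_u\|^2}{\|u\|^2}=\sum_{l\le L}(2\beta_l+\beta'_l)-\frac52\gamma+o_{\mathbb P}(1).$$
Both limits are continuous functionals of the same partial sums, so the convergence is joint. ∎

## D Proof of Theorem 5.2

For $L\le\exp(m^{1/6})$ and large $m$, we have $\mathbb P(\mathcal G_L^c)\le\exp(-m^{1/6})$.

**(a)** By equivariance, $k_l$ is a multiple of $h^l_u-T_{2z}h^l_u$. Its Fourier coefficient at $\omega$ contains the factor $1-e^{2i\omega\cdot z}$, which vanishes whenever $\omega=-\omega$ modulo $2\pi$. Since $k_l$ is real, $\nu_l(\omega)=\nu_l(-\omega)$. So no frequency carries more than half of the energy. At every layer, therefore,
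$$\nu_l(0)=0,\qquad\kappa_l\le\frac12.$$
Take $s=1$ and $s=-\frac12$ in (5). For large $m$ and $l\ge\ell$, on $\mathcal G_l$,
$$\mathbb E_l[y_{l+1};\mathcal G_{l+1}]\le y_l+\frac{2y_l-y_l^2/2}m,\tag{15}$$
$$\mathbb E_l[y_{l+1}^{-1/2};\mathcal G_{l+1}]\le\Big(1-\frac1{20m}\Big)y_l^{-1/2}+\frac{y_l^{1/2}}m.\tag{16}$$
For (16) we used $-\frac12(1-\kappa_l)+\frac18(1+\kappa_l)\le-\frac1{16}$.

Put $\mu_l=\mathbb E[y_l;\mathcal G_l]$, so that $\mu_l\le m$. By (15) and Jensen's inequality, $\mu_{l+1}\le\mu_l+(2\mu_l-\mu_l^2/2)/m$. If $\mu_l\ge8$, this gives $1/\mu_{l+1}\ge1/\mu_l+1/(4m)$. If $\mu_l\le8$, it gives $\mu_{l+1}\le9$. Hence
$$\mu_{\ell+j}\le\max\{9,\,4m/(j\vee1)\},$$
and in particular $\mu_L\le9$.

By Lemma B.1(c), $y_\ell\ge\theta_0$ on $\mathcal G_\ell$. Iterating (16) gives
$$\mathbb E[y_L^{-1/2};\mathcal G_L]\le\theta_0^{-1/2}e^{-(L-\ell)/(20m)}+\frac1m\sum_{l=\ell}^{L-1}\Big(1-\frac1{20m}\Big)^{L-1-l}\mu_l^{1/2}.$$
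The first term is at most one by the assumption on $L$. In the second, the first $m$ values of $l$ contribute at most $Cm^{-1}\sum_{j=1}^m\sqrt{m/j}\le C$. The remaining values contribute at most $60$. Since $y_L$ is comparable to $m\theta_L$, Markov's inequality applied to $y_L$ and $y_L^{-1/2}$ proves (a).

**(b)** We may assume $\theta_0>0$ and $L\ge\ell$. For $N=1$ we have $\kappa_l=\nu_l(0)=1$. With $s=\frac12$, the bracket in (5) is $-\frac14-\frac12y_l+o(1+y_l)$, which is at most $-\frac15$. Iterate from layer $\ell$ and take $\mathcal G=\mathcal G_L$. ∎

## E Proof of Proposition 5.3

With independent weights at each pixel, rotation invariance gives
$$|h^l(x)|^2=\xi_l(x)\,\big(P|h^{l-1}|^2\big)(x),$$
where the $\xi_l(x)$ are i.i.d. with mean $1$ and variance $5/m$. Let $S$ be the walk on $\mathbb T$ that takes the step $-a$ with probability $p(a)$, with $S_0$ distributed proportionally to $|u(x)|^2$. Then
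$$\mathcal Z=\frac{\|h^L\|^2}{\|u\|^2}=\mathbb E_S\prod_{l=1}^L\xi_l(S_l).$$
This is a directed polymer partition function with mean one. For an independent copy $S'$ of $S$,
$$\mathbb E\mathcal Z^2=\mathbb E\prod_{l=1}^L\Big(1+\frac5m\mathbf 1_{S_l=S'_l}\Big).$$
By (1), from any two starting points the walks coincide after $l$ steps with probability at most
$$\frac1M\sum_\omega|\hat p(\omega)|^{2l}\le C\Big(\frac1M+l^{-D/2}\Big).$$
Let $\Sigma$ be the sum of these bounds over $l\le L$. By assumption, $\Sigma=o(m)$. Expand the product and apply the Markov property at each selected time. This gives
$$\mathbb E\mathcal Z^2\le\sum_{j\ge0}(5\Sigma/m)^j\to1.$$
Hence $\mathcal Z\to1$ in $L^2$. Given the hidden layers, $f(u)/\|u\|$ is $\mathcal N(0,\mathcal Z)$, and the claim follows. ∎
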